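# Sharp Limits of the Duality Gap in Boosting Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference (VI) refines a posterior approximation one mixture component at a time, so it needs a rule for when to stop. Locatello et al. (2018) proposed the Frank-Wolfe duality gap for this purpose. We determine how small this gap can be made for Gaussian posteriors and mean-field components, whichever algorithm builds the mixture.

Suppose that one component is already within KL divergence $\varepsilon\to0$ of the posterior in dimension $d\to\infty$. Take a compact family of diagonal Gaussians whose variances may shrink to a fraction $v$ of the mean-field variances. For $\log^2d\ll\log N\ll\sqrt\varepsilon\,d$, the smallest gap attainable with $N$ components is, in the worst case,
$$(1+o(1))\,\frac{(1-v)\,\varepsilon d}{4\log N}.$$
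We also solve the underlying problem for every individual Gaussian. A convex program gives the best constant by which a mixture of $N$ product densities can dominate it, up to lower-order and polylogarithmic terms in $\log N$. Finally, we show that the residual ELBO yields a weaker certificate, valid against mixtures of bounded size, which is dimension-free on the same posteriors.

## 1 Introduction

VI approximates a posterior by the closest member of a tractable family, most often a family of product densities. Boosting VI enlarges the family to its convex hull and optimizes over it with the Frank-Wolfe (FW) algorithm [9, 15, 16, 17]. Each iteration costs a full run of VI and adds one component.

Consider a practitioner whose first run happens to be very accurate. The evidence lower bound (ELBO) does not reveal this, because the evidence is unknown. Locatello, Dresdner, Khanna, Valera and Rätsch [15] single out this situation as a failure mode of boosting, and they propose the FW duality gap to detect it. The gap bounds the remaining error and does not involve the evidence. Under bounded curvature, its smallest value over $t$ iterations is $O(1/t)$ [12]. One may hope that better oracles, step sizes or corrective steps would make it a practical certificate.

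We show that the obstacle is the number of components itself. Our contributions are the following.

- For every Gaussian posterior, we characterize the best certificate that $N$ product components can give, up to lower-order and polylogarithmic terms in $\log N$ (Theorem 1). The lower bound allows arbitrary product components, including the Gaussian and Laplace families used in [15].
- For a compact Gaussian family and Gaussian posteriors with mean-field error $\varepsilon\to0$, we find the worst-case gap together with its leading constant (Theorem 4). It decays as $1/\log N$ for $\log^2d\ll\log N\ll\sqrt\varepsilon d$. It reaches the order of $\varepsilon$ only at $\log N\sim\sqrt\varepsilon d$.
- We derive from the residual ELBO of [15] a certificate against competitors with at most $k$ components. On the same posteriors its value is $2\sqrt\varepsilon\log k$ (Lemma 5).
- The effect also occurs on average. In Bayesian linear regression with $n$ Gaussian design points, mean-field VI is accurate once $n\gg d^2$. The gap of every polynomial-size mixture nevertheless diverges for $d\ll n\ll d^3/\log^2d$ (Corollary 7).

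Theorem 1 also has a meaning outside VI. It describes the best acceptance rate of rejection sampling from a Gaussian when the proposal is a mixture of $N$ product densities.

### 1.1 Related work

Boosting VI was introduced in [9, 17] and analyzed as an FW method in [15, 16]. Campbell and Li [2] exhibit degenerate behavior of its greedy step and switch to the Hellinger distance. Guha, Bhattacharya and Pati [8] bound the curvature for Gaussians with variance ratio below two, with a constant exponential in $d$. Dresdner et al. [5] replace global curvature by local estimates. These results concern particular algorithms. They leave open whether some small mixture has a small gap, and we know of no earlier bound of that kind. Jaakkola and Jordan [11] showed that $k$ components improve on the best single component by at most $\log k$. Lemma 5 interpolates between their bound and the duality gap.

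The closest results are in information theory. Wyner's common information [19] is the exponent of the number of product components needed to approximate many independent copies of a distribution. Liu, Courtade, Cuff and Verdú [14, Theorem 25] computed it for Gaussian vectors, and their value is the endpoint of our trade-off curve. Yu and Tan [21] require the mixture to lie pointwise below a multiple of the target, whereas a certificate must lie above it. Our direction corresponds to the negative Rényi orders that Yu [20] studied for binary sources. We treat one arbitrary Gaussian, without independent copies, and obtain the whole curve.

The proofs use three known tools. The first is the Brascamp-Lieb inequality [1], in the Gaussian form of Chen, Dafnis and Paouris [3]; see [13] for its use in converses for common randomness. The second is Rogers' covering theorem [18], which we apply to ellipsoids by grouping similar axes, in the spirit of [6]. The third is Wyner's random construction of mixtures [19].

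Section 2 defines the certificate, and Section 3 gives the main results. Section 4 presents the weaker certificate, and Section 5 treats regression models. The proofs of the numbered results are in Appendix A.

**Notation.** We write $\phi_K$ for the density of $\mathcal N(0,K)$ on $\mathbb R^d$, and $\phi=\phi_I$. The set $\mathcal M_N$ consists of all mixtures of at most $N$ product densities. We set $t_\pm=\max(\pm t,0)$. Matrix norms are spectral unless marked $F$ for Frobenius. The letter $C$ denotes absolute constants, and $a\ll b$ means $a/b\to0$.

## 2 Boosting and its duality gap

Let $p$ be the posterior and let $\mathcal A$ be a family of bounded densities with finite second moments, called atoms. Boosting VI minimizes $D^{KL}(q\|p)$ over $\operatorname{conv}(\mathcal A)$. The duality gap of [15] is
$$g_{\mathcal A}(q)=\sup_{s\in\mathcal A}\Big\langle q-s,\log\frac qp\Big\rangle=D^{KL}(q\|p)+G_{\mathcal A}(q),\qquad G_{\mathcal A}(q):=\sup_{s\in\mathcal A}\mathbb E_s\log\frac pq .$$
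Linearizing the objective at $q$ shows that its optimal value is at least $-G_{\mathcal A}(q)$. We also define
$$G(q):=\sup_z\log\frac{p(z)}{q(z)}\ \ge\ G_{\mathcal A}(q).$$
Suppose that $\mathcal A$ is the unrestricted mean-field Gaussian or Laplace family, and that $\log p$ is continuous with at most quadratic growth. Letting the scale of $s$ tend to zero then gives $G_{\mathcal A}=G$ on $\operatorname{conv}(\mathcal A)$.

**Discussion.** Started from one atom, every variant of boosting has at most $t+1$ components after $t$ iterations. A lower bound on $G_{\mathcal A}$ over $\mathcal M_N$ therefore applies to every oracle, entropy schedule and choice of weights.

Pooling the linearizations of many iterates does not escape such a bound. Let $q^1,\dots,q^T$ be mixtures of the same $N$ Gaussian or Laplace atoms. Together their linearizations certify the value
$$\inf_{s\in\operatorname{conv}(\mathcal A)}\max_t\mathbb E_s\log(q^t/p).$$
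By the minimax theorem, the maximum can be replaced by an average with suitable fixed weights $\alpha_t$. By concavity of the logarithm, the result is at most $-G_{\mathcal A}(\sum_t\alpha_tq^t)$. This is the certificate of a single mixture in $\mathcal M_N$.

## 3 The best certificate for a Gaussian posterior

Let $p=\phi_\Sigma$ with $\Sigma\succ0$; the mean plays no role. For a diagonal matrix $D\succ0$, let $e^{2\ell_1},\dots,e^{2\ell_d}$ be the eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$. Define
$$U(D)=\sum_i(\ell_i)_+,\qquad V(D)=\sum_i(\ell_i)_-,\qquad \Psi(L)=\min\{V(D):U(D)\le L\}.$$
This program is convex in $\log D$, and its minimum is attained for every $L\ge0$ (Appendix A.3).

**Theorem 1.** *Let $p=\phi_\Sigma$.*

*(a) For $N\ge2$, every $q\in\mathcal M_N$ satisfies $G(q)\ge\Psi(\log N)$. If $\mathcal A$ contains all translates of a centered product density with covariance $\Xi$, then also*
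$$G_{\mathcal A}(q)\ge\Psi(\log N)-\tfrac12\operatorname{tr}(\Sigma^{-1}\Xi).$$

*(b) For all $L\ge0$ and $\delta,\xi\in(0,\frac12]$, some mixture $q$ of $N$ diagonal Gaussians satisfies*
$$G(q)\le\Psi(L)+2\xi,\qquad \log N\le(1+8\delta)L+C\delta^{-3}\log^2\frac{d(1+L)}{\delta\xi}.$$

Each direction rests on one lemma. The first says that a small mixture of products cannot be large on a correlated Gaussian vector.

**Lemma 2.** *Let $X\sim\mathcal N(0,R)$, where $R$ has unit diagonal and $0\preceq R\preceq(1+\zeta)I$. Put $\theta=1/(1+\zeta)$. Then every $q\in\mathcal M_N$ satisfies*
$$\mathbb E\,\big(q(X)/\phi(X)\big)^\theta\le N^{1-\theta}.$$

The second says that the usual volume count of components is enough to bound a Gaussian at every point, including atypical ones.

**Lemma 3.** *Let $K\succeq I$, $\kappa=\|K\|$, $U=\frac12\log\det K$ and $\delta,\xi\in(0,\frac12]$. Put*
$$\Lambda=\log\frac{d(1+U)}{\delta\xi},\qquad \omega=(1+\delta)\kappa,\qquad S=\frac3\delta\Big(\frac d2\log\omega+\log\frac4\xi\Big).$$
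*There is a mixture $q$ of $N$ Gaussians such that $q\ge(1-\xi)\phi_K$ on all of $\mathbb R^d$ and*
$$\log N\le(1+8\delta)U+C\delta^{-3}\Lambda^2 .$$
*One component is $\mathcal N(0,\omega I)$. All others have the form $\mathcal N(\mu,I)$ with $|\mu|^2\le\kappa S$.*

**Discussion.** Theorem 1 has no dependence on the condition number of $\Sigma$. The curve $\Psi$ reaches zero at $\min_{D\preceq\Sigma}\frac12\log(\det\Sigma/\det D)$, which is Wyner's common information [14].

The theorem also explains why certifying is harder than approximating. The mean-field error equals
$$\min_D\sum_i\psi(\ell_i),\qquad \psi(t):=t+\tfrac12(e^{-2t}-1)=t^2+O(t^3),$$
whereas $\min_L\{\Psi(L)+L\}=\min_D\sum_i|\ell_i|$. Thus the error behaves like a squared $\ell_2$ norm of the log-spectrum, while the cost of a certificate is an $\ell_1$ norm.

### 3.1 The worst case over accurately approximated posteriors

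We now impose a compact parameter space, as [15] does. After shifting and rescaling coordinates, the mean-field solution of any Gaussian posterior is $\phi$. The posterior is then $\mathcal N(0,(I-J)^{-1})$, where $J\prec I$ is symmetric with zero diagonal. Let $\mathcal P_\varepsilon$ be the set of such posteriors with $D^{KL}(\phi\|p)\le\varepsilon$.

Fix $0<v<1<w$ and let
$$\mathcal A_{v,w}=\big\{\mathcal N(\mu,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)):\ \mu\in[-d,d]^d,\ \sigma_i^2\in[v,w]\big\}.$$
For $\mathcal A=\mathcal A_{v,w}$, define
$$\Gamma(N)=\sup_{p\in\mathcal P_\varepsilon}\ \inf\{g_{\mathcal A}(q): q\text{ is a mixture of at most }N\text{ atoms}\}.$$

**Theorem 4.** *Let $d\to\infty$ and $\varepsilon\to0$ with $\sqrt\varepsilon\,d\gg\log^2d$.*

*(a) If $\log^2d\ll\log N\ll\sqrt\varepsilon\,d$, then*
$$\Gamma(N)=(1+o(1))\,\frac{(1-v)\,\varepsilon d}{4\log N}.$$

*(b) If $\log N\le c\sqrt\varepsilon\,d$ for a fixed $c<1$, then $\Gamma(N)\ge(1-o(1))(1-v)(1-c)\sqrt\varepsilon$. If $\log N\ge c\sqrt\varepsilon\,d$ for a fixed $c>1$, then $\Gamma(N)=O(d^{-3})=o(\varepsilon)$.*

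*The lower bounds remain true when $q$ ranges over all of $\mathcal M_N$.*

**Discussion.** Consider a tolerance $\tau$ with $\sqrt\varepsilon\ll\tau\ll\varepsilon d/\log^2d$. The first component already has error far below $\tau$. Yet in the worst case, the stopping rule $g_{\mathcal A}\le\tau$ requires
$$\log N=(1+o(1))\,\frac{(1-v)\,\varepsilon d}{4\tau}.$$

Degenerate atoms are not the cause, since a variance floor changes the answer only by the factor $1-v$. Infinite curvature is not the cause either. For $w<2v$, the atoms have bounded pairwise $\chi^2$ divergences, so the curvature is finite, as in [8]. The $O(1/t)$ bound of [12] then applies, but part (b) forces its constant to be at least $e^{(1-o(1))\sqrt\varepsilon d}$.

The extremal $J$ is a multiple of $\frac dmP-I$, where $P$ is a projection of rank $m$ with constant diagonal, and $m$ depends on $N$. Our upper bounds assert that suitable mixtures exist. We do not claim that FW finds them.

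## 4 The residual ELBO: a weaker, dimension-free certificate

The duality gap compares $q$ with mixtures of every size. A practitioner may only need a comparison with mixtures of affordable size. For $\lambda\in(0,1]$ and $k\ge1$, define
$$g_{\lambda,k}(q)=D^{KL}(q\|p)+\sup_{s\in\mathcal A}\Big\{\mathbb E_s\log\frac pq-\lambda D^{KL}(s\|q)\Big\}+\lambda\log k .$$
The evidence cancels, as it does in $g_{\mathcal A}$. The expression in braces is the residual ELBO of [15], with the current iterate replaced by its power $q^{1-\lambda}$.

**Lemma 5.** *Assume that the entropies and expectations involved are finite. Every mixture $q'$ of at most $k$ atoms satisfies*
$$D^{KL}(q\|p)-D^{KL}(q'\|p)\le g_{\lambda,k}(q).$$
*If $\mathcal A$ consists of product densities and contains $\phi$, and $p\in\mathcal P_\varepsilon$ with $0<\varepsilon\le\frac14$, then $\lambda=2\sqrt\varepsilon$ gives $g_{\lambda,k}(\phi)=2\sqrt\varepsilon\log k$.*

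**Discussion.** On the posteriors of Theorem 4, one exact residual ELBO call shows that no $k$-component mixture gains more than $2\sqrt\varepsilon\log k$ over the first component. Like the duality gap, this certificate needs a global solution of the inner problem.

## 5 Consequences for regression models

### 5.1 Fewer observations than features

The next bound does not require a Gaussian likelihood. It covers Bayesian logistic regression whenever the projection onto the row space of the design has constant diagonal.

**Corollary 6.** *Let the prior be $\phi$. Suppose the likelihood depends on $z$ only through $Pz$, where $P$ is an orthogonal projection of rank $m<d$ with constant diagonal. Then every $q\in\mathcal M_N$ satisfies*
$$G(q)\ge\log\frac{\sup_zp(z)}{\phi(0)}-\frac m{d-m}\log N .$$

For example, take linear regression with unit noise and $d=1024$ features. Let the design consist of $16$ rows of a Hadamard matrix, scaled to squared norm $0.1$. The mean-field error is at most $8(0.1-\log1.1)<0.04$, while
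$$G(q)\ge8\log1.1-\tfrac1{63}\log N .$$
With unrestricted mean-field Gaussian or Laplace atoms, a duality gap of at most $0.4$ therefore needs more than $10^9$ components.

### 5.2 Random design

**Corollary 7.** *Consider linear regression with prior $\phi$, unit noise and an $n\times d$ design of independent standard Gaussians. Let $d\to\infty$ and $n\gg d$. Standardize the posterior as in Section 3.1, and take $\mathcal A=\mathcal A_{v,w}$. With probability tending to one, the following hold.*

1. *The mean-field error is $(1+o(1))\,d^2/(4n)$.*
2. *For all $N$ and all $q\in\mathcal M_N$, we have $G_{\mathcal A}(q)\ge c_v\sqrt{d^3/n}-\log N-o(1)$, where $c_v>0$ depends only on $v$.*
3. *Some single atom $q$ has $g_{\mathcal A}(q)\le C\sqrt{d^3/n}$.*

Accuracy therefore sets in at $n\asymp d^2$. Certification by polynomially many components sets in at $n\asymp d^3$, up to logarithms.

## 6 Conclusion

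For Gaussian posteriors and product components, the quality of the duality-gap certificate is limited by the size of the mixture, and we have identified that limit. No improvement of the oracle or of the weights can overcome it. A useful stopping rule in high dimension must use more than linearizations of the KL divergence, certify a weaker statement, or work with components that are not products. The corresponding trade-off for full-covariance components and non-Gaussian posteriors is not addressed here.

## A Proofs of the main results

We use two published inequalities.

**Gaussian Brascamp-Lieb inequality** [3, Theorem 1(i)]. Let $X\sim\mathcal N(0,R)$, where $R$ is possibly singular, has unit diagonal and satisfies $R\preceq rI$. Then all measurable $f_i\ge0$ satisfy
$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^r\big)^{1/r}.$$

**Covering theorem** [18]. For $a\ge1$, a ball of radius $a$ in $\mathbb R^m$ can be covered by at most $Cm^{5/2}a^m$ unit balls. Rogers proves this for $m\ge9$, and the volume bound $(3a)^m$ covers smaller $m$.

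### A.1 Proof of Lemma 2

Write $q=\sum_{j\le N}\alpha_js_j$. Each ratio $s_j/\phi$ is a product of univariate functions with standard Gaussian mean one. The Brascamp-Lieb inequality with $r=1/\theta$ gives $\mathbb E(s_j/\phi)^\theta(X)\le1$. Since $\theta\le1$, the map $t\mapsto t^\theta$ is subadditive and concave. Hence
$$\mathbb E(q/\phi)^\theta(X)\le\sum_j\alpha_j^\theta\le N^{1-\theta}.\qquad\square$$

### A.2 Proof of Lemma 3

Put
$$y=K^{-1/2}z,\qquad M=I-K^{-1},\qquad F(z)=\tfrac12(y^\top My-\operatorname{tr}M).$$
Then $\phi_K(z)=(2\pi)^{-d/2}e^{-U-|y|^2/2}$. We also have
$$0\preceq M\preceq I,\qquad \operatorname{tr}M^2\le\operatorname{tr}M\le2U,\qquad \log\kappa\le2U,\qquad \log S=O(\Lambda).$$

The set $\{|y|^2\le S\}$ lies in the centered ball $B$ of radius $\rho=\sqrt{\kappa S}\ge1$. Projecting a center $\mu$ onto $B$ can only increase $\phi(z-\mu)$ for $z\in B$. We project all centers constructed below in this way. We split $\mathbb R^d$ into three regions.

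**Region 1: $|y|^2>S$.** Since $|z|^2\le\kappa|y|^2$ and $\delta\le\frac12$,
$$\phi_{\omega I}(z)/\phi_K(z)\ge\omega^{-d/2}e^{\delta|y|^2/3}\ge4/\xi .$$

**Region 2: $|y|^2\le S$ and $F(z)>F_0$,** where $F_0$ is chosen below. Here we cover a slightly larger ellipsoid.

Define $K'$ by $K'^{-1}=K^{-1}(I-\delta M)$, and let $e^{2a_i}\ge1$ be its eigenvalues. Using $-\log(1-t)\le t+t^2$ on $[0,\frac12]$, we get
$$\sum_ia_i\le U+\tfrac\delta2\operatorname{tr}M+\delta^2U\le2U .$$
Round each $a_i$ up to the nearest number of the form $(1+\delta^2)^k/d$ with integer $k\ge0$. This increases the sum by at most $2\delta^2U+1$. It leaves $b=O(\delta^{-2}\Lambda)$ distinct values $\bar a_1,\dots,\bar a_b$. Let $E_j$ be the span of the eigenvectors with rounded value $\bar a_j$, and let $m_j=\dim E_j$.

For each $j$ and each $n\in\{0,\dots,\lceil S\rceil\}$, cover the centered ball of radius $e^{\bar a_j}\sqrt n$ in $E_j$ by at most $Cd^{5/2}e^{m_j\bar a_j}$ balls of radius $\sqrt n$. Let $\mathcal C_j$ collect the centers over all $n$, and put $\mathcal C=\mathcal C_1+\dots+\mathcal C_b$. Then
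$$\log|\mathcal C|\le U+\tfrac\delta2\operatorname{tr}M+3\delta^2U+O(\delta^{-2}\Lambda^2).\tag{1}$$

Given $z$ with $|y|^2\le S$, let $z_j$ be its component in $E_j$. Use the covering with $n=n_j:=\lceil e^{-2\bar a_j}|z_j|^2\rceil\le\lceil S\rceil$. This gives $\mu\in\mathcal C$ with
$$|z-\mu|^2\le\sum_jn_j\le z^\top K'^{-1}z+b=|y|^2-\delta\,y^\top My+b .$$
Let $q_1$ be the uniform mixture of unit-covariance Gaussians over $\mathcal C$. By (1),
$$\log\frac{q_1(z)}{\phi_K(z)}\ge U-\log|\mathcal C|+\frac\delta2y^\top My-\frac b2\ge\delta F(z)-3\delta^2U-O(\delta^{-2}\Lambda^2).$$
Choose $F_0=3\delta U+C_1\delta^{-3}\Lambda^2$ with a large absolute constant $C_1$. Then $q_1\ge(4/\xi)\phi_K$ on Region 2.

**Region 3: $|y|^2\le S$ and $F(z)\le F_0$.** Here we sample the centers from $\pi=\mathcal N(0,K-I)$, for which $\mathbb E_\pi\phi(z-\mu)=\phi_K(z)$.

Fix $z$ in the region, and let $\iota(\mu)=\log(\phi(z-\mu)/\phi_K(z))$. The tilted law $e^\iota\pi$ is $\mathcal N(Mz,M)$. Under it, $\mu=Mz+M^{1/2}W$ with $W$ standard Gaussian, and
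$$\iota=U+F(z)+u^\top W-\tfrac12(W^\top MW-\operatorname{tr}M),\qquad u=M^{1/2}K^{-1}z .$$
Here $|u|^2\le y^\top My\le2(U+F_0)$. Gaussian integration in an eigenbasis of $M$ gives
$$\log\mathbb E\,e^{\delta\iota}\le\delta(U+F_0)+\tfrac{\delta^2}2|u|^2+\tfrac{\delta^2}4\operatorname{tr}M^2\le\delta(1+2\delta)(U+F_0).$$
Set
$$T=(1+2\delta)(U+F_0)+\delta^{-1}\log(8/\xi).$$
By Markov's inequality, the event $\iota>T$ has tilted probability at most $\xi/8$. Thus, under $\pi$, the variable $Q=e^\iota\mathbf 1\{\iota\le T\}$ satisfies $\mathbb EQ\ge1-\xi/8$ and $\mathbb EQ^2\le e^T$.

An average of $n$ independent copies of a nonnegative variable $Q$ falls below $\mathbb EQ-t$ with probability at most $\exp(-nt^2/(2\mathbb EQ^2))$. This is the Chernoff bound obtained from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Let $q_2$ be the uniform mixture over $n$ independent centers drawn from $\pi$ and then projected onto $B$. Taking $t=\xi/8$,
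$$\mathbb P\big(q_2(z)<(1-\xi/4)\phi_K(z)\big)\le\exp(-n\xi^2e^{-T}/128).$$

The function $\log(q_2/\phi_K)$ is $3\rho$-Lipschitz on $B$. Region 3 contains a $\xi/(12\rho)$-net of itself with at most $(1+24\rho^2/\xi)^d$ points. Take
$$n=\big\lceil129\,\xi^{-2}e^Td\log(1+24\rho^2/\xi)\big\rceil .$$
By a union bound, some draw succeeds at all net points. For this draw, throughout Region 3,
$$q_2\ge(1-\xi/4)e^{-\xi/4}\phi_K\ge(1-\xi/2)\phi_K .$$
Since $\log\rho^2\le2U+\log S$, we have
$$\log n\le T+O(\Lambda)\le(1+8\delta)U+O(\delta^{-3}\Lambda^2).\tag{2}$$

Finally, let $q=(1-\frac\xi2)q_2+\frac\xi4q_1+\frac\xi4\phi_{\omega I}$. It is at least $(1-\xi)\phi_K$ in all three regions, and (1) and (2) bound its size. $\square$

### A.3 Proof of Theorem 1

**The program is convex.** Write $D=\operatorname{diag}(e^{2x_i})$. The sum of the $k$ largest $\ell_i$ is the logarithm of the norm of the exterior power $\wedge^k(D^{-1/2}\Sigma^{1/2})$. It therefore equals
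$$\sup_{|u|=1}\ \frac12\log\sum_{|\mathsf I|=k}\big((\wedge^k\Sigma^{1/2})u\big)_{\mathsf I}^2\,\exp\Big(-2\sum_{i\in\mathsf I}x_i\Big),$$
which is convex in $x$. The function $U$ is the maximum of these sums over $0\le k\le d$, so it is convex. So is
$$V=U+\sum_ix_i-\tfrac12\log\det\Sigma .$$

Each diagonal entry $\Sigma_{ii}e^{-2x_i}$ lies between the extreme eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$. Hence $U+V$ has compact sublevel sets. Also $U=0$ when all $x_i$ are large. The program is therefore feasible, and its minimum is attained.

Rescaling coordinates preserves $G$ and $\mathcal M_N$. We may thus assume that the minimizer is $D=I$, and we write $U,V$ for the values there.

**Part (a).** Let $L=\log N>0$. Slater's condition holds, so there is $\zeta\ge0$ such that $\zeta(U-L)=0$ and $x=0$ minimizes $V(x)+\zeta U(x)$. With $\theta=1/(1+\zeta)$, the directional derivatives satisfy
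$$U'(0;h)\ge-\theta\sum_ih_i\qquad\text{for all }h\in\mathbb R^d.\tag{3}$$

Let $H=\operatorname{diag}(h)$. Then
$$e^{-tH}\Sigma e^{-tH}=\Sigma-t(H\Sigma+\Sigma H)+O(t^2).$$
To first order, an eigenvalue of a symmetric matrix splits according to the compression of the perturbation to its eigenspace [7]. So the $\ell_i$ belonging to an eigenspace of $\Sigma$ move at rates given by the eigenvalues of the compression of $-H$ to that eigenspace.

Let $P_+$ and $P_0$ be the spectral projections of $\Sigma$ for eigenvalues greater than one and equal to one. We obtain
$$U'(0;h)=\max\big\{-\operatorname{tr}(\Pi H):\ \Pi=P_++\Pi_0,\ 0\preceq\Pi_0\preceq P_0\big\}.$$
The diagonals of these matrices $\Pi$ form a compact convex set. By (3) and the separation theorem, one such $\Pi$ has all diagonal entries equal to $\theta$.

The matrix $R=\Pi/\theta$ satisfies the hypotheses of Lemma 2. Let $X\sim\mathcal N(0,R)$. Its coordinates vanish along eigenvectors with $\ell_i<0$. Along eigenvectors with $\ell_i>0$, they are independent with variance $1/\theta$. Since
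$$p(z)/\phi(z)=\exp\big(V-U+\tfrac12z^\top(I-\Sigma^{-1})z\big),$$
the directions with $\ell_i=0$ do not contribute, and
$$\mathbb E(p/\phi)^\theta(X)=e^{\theta(V-U)}\prod_{\ell_i>0}e^{\ell_i}=e^{\theta V+(1-\theta)U}.$$
On the other hand, $p\le e^{G(q)}q$ everywhere. Lemma 2 bounds the same expectation by $e^{\theta G(q)+(1-\theta)L}$. Hence
$$G(q)\ge V+\zeta(U-L)=V=\Psi(L).$$

For the second claim, let $W$ have the given centered product density, and put $\tilde q(\mu)=\mathbb E\,q(\mu+W)$. Then $\tilde q\in\mathcal M_N$. By Jensen's inequality,
$$\mathbb E\log\frac{p(\mu+W)}{q(\mu+W)}\ge\log\frac{p(\mu)}{\tilde q(\mu)}-\tfrac12\operatorname{tr}(\Sigma^{-1}\Xi).$$
Take the supremum over $\mu$ and apply the first claim to $\tilde q$.

**Part (b).** Obtain $K$ from $\Sigma$ by raising every eigenvalue below one to one. Then $\frac12\log\det K=U\le L$ and $p\le e^V\phi_K$. The mixture of Lemma 3 has the stated size and satisfies
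$$G(q)\le V-\log(1-\xi)\le\Psi(L)+2\xi.\qquad\square$$

### A.4 Proof of Theorem 4

We first adapt Lemma 2 to the compact family.

**Lemma 8.** *Let $p=\mathcal N(0,(I-J)^{-1})$, where $J$ has zero diagonal and $\|J\|<1$. Let $Y$ be symmetric with zero diagonal and $-I\preceq Y\preceq\zeta I$, where $\zeta\le d$. For $\mathcal A=\mathcal A_{v,w}$, large $d$ and every $q\in\mathcal M_N$,*
$$G_{\mathcal A}(q)\ge(1-v)\big(\tfrac12\operatorname{tr}(JY)-\zeta\log N\big)-D^{KL}(\phi\|p)-O(e^{-d}).$$

*Proof.* Draw $\mu\sim\mathcal N(0,(1-v)(I+Y))$ and then $Z\sim\mathcal N(\mu,vI)$. The covariance of $Z$ is $I+(1-v)Y$. Thus Lemma 2 applies to $Z$ with $\zeta'=(1-v)\zeta$ and $\theta=1/(1+\zeta')$.

The event $E=\{\mu\in[-d,d]^d\}$ fails with probability $\beta\le2de^{-d^2/2}$. Conditionally on $E$, the law of $Z$ is an average of atoms. Hence
$$G_{\mathcal A}(q)\ge\mathbb E[\log(p/\phi)(Z)\mid E]-\mathbb E[\log(q/\phi)(Z)\mid E].$$
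By Jensen's inequality and Lemma 2, the last expectation is at most
$$\frac1\theta\log\frac{N^{1-\theta}}{1-\beta}=\zeta'\log N+O(d\beta).$$

Since $\operatorname{tr}J=0$, we have
$$\log(p/\phi)(z)=\tfrac12z^\top Jz-D^{KL}(\phi\|p),\qquad \mathbb EZ^\top JZ=(1-v)\operatorname{tr}(JY).$$
By Cauchy-Schwarz and $\mathbb E|Z|^4\le3d^2$, conditioning on $E$ changes this expectation by $O(d\sqrt\beta)$. Both error terms are $O(e^{-d})$. $\square$

We also record two facts about the mean-field error. Let $j_i$ be the eigenvalues of $J$, and put $\ell_i=-\frac12\log(1-j_i)$. Because $\sum_ij_i=0$,
$$D^{KL}(\phi\|p)=\sum_i\ell_i=\sum_i\psi(\ell_i)=\tfrac12\sum_i\big(-\log(1-j_i)-j_i\big).\tag{4}$$
For $\|J\|\le\frac12$, it follows that
$$D^{KL}(\phi\|p)=\tfrac14\|J\|_F^2\,\big(1+O(\|J\|)\big).\tag{5}$$

**Lower bounds.** Write $L=\log N$. For each $1\le m<d$, there is an orthogonal projection $P$ of rank $m$ with constant diagonal $m/d$. This follows from Horn's theorem [10]: any vector majorized by a given spectrum is the diagonal of a symmetric matrix with that spectrum.

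Put $Y=\frac dmP-I$ and $\zeta=(d-m)/m$. Then $Y$ has zero diagonal and eigenvalues $\zeta$ and $-1$, and $\operatorname{tr}Y^2=\zeta d$. Let
$$J=2\sqrt{\varepsilon'/(\zeta d)}\;Y,$$
so that $\|J\|^2\le\|J\|_F^2=4\varepsilon'$. By (5), the posterior lies in $\mathcal P_\varepsilon$ for some $\varepsilon'=(1-o(1))\varepsilon$. Lemma 8 and $g_{\mathcal A}\ge G_{\mathcal A}$ give, for all $q\in\mathcal M_N$,
$$g_{\mathcal A}(q)\ge(1-v)\big(\sqrt{\varepsilon'\zeta d}-\zeta L\big)-\varepsilon-O(e^{-d}).\tag{6}$$
The last two terms are $o(\sqrt\varepsilon)$.

For (a), let $\zeta^*=\varepsilon d/(4L^2)$ and $m^*=d/(1+\zeta^*)$. Then
$$m^*\ge\tfrac12\min\{d,\,4L^2/\varepsilon\}\to\infty,\qquad d-m^*\ge\tfrac12\min\{d,\,\varepsilon d^2/(4L^2)\}\to\infty .$$
So $m=\lceil m^*\rceil$ gives $\zeta=(1+o(1))\zeta^*$. The bracket in (6) becomes $(1+o(1))\,\varepsilon d/(4L)$, which is much larger than $\sqrt\varepsilon$.

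For (b), take $m=d-1$. The bracket is then at least $(1-c-o(1))\sqrt\varepsilon$.

**Upper bounds.** In case (a), let $L=\log N$. In case (b), with $c>1$, let $L=c\sqrt\varepsilon d$. We construct a mixture with at most $e^L$ atoms. All estimates are uniform over $p=\phi_\Sigma\in\mathcal P_\varepsilon$.

*Choice of scale.* The function $\psi$ is convex, vanishes only at zero and satisfies $\psi(t)\sim t^2$ there. By (4), $\sum_i\ell_i^2\le\bar\varepsilon$ for some $\bar\varepsilon=(1+o(1))\varepsilon$. For $|\eta|\le\sqrt{\bar\varepsilon}$, the matrix $D=e^{-2\eta}I$ has
$$U=\sum_i(\ell_i+\eta)_+,\qquad V=\sum_i(\ell_i+\eta)_- .$$
By Cauchy-Schwarz,
$$4UV=\Big(\sum_i|\ell_i+\eta|\Big)^2-\Big(\sum_i(\ell_i+\eta)\Big)^2\le d\sum_i\ell_i^2-\Big(\sum_i\ell_i\Big)^2\le\bar\varepsilon d.\tag{7}$$

Set $\xi=d^{-10}$, $\delta=(\log^2d/L)^{1/4}\to0$ and $L'=(1-C_2\delta)L$, with a large constant $C_2$. Choose the largest $\eta\in[-\sqrt{\bar\varepsilon},\sqrt{\bar\varepsilon}]$ for which $U\le L'$. It exists because $U=0$ at the left endpoint. Either $U=L'$, or $\eta$ is the right endpoint and $V=0$. In both cases (7) gives
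$$V\le\frac{\bar\varepsilon d}{4L'}=(1+o(1))\frac{\varepsilon d}{4L}.\tag{8}$$
At the right endpoint, (4) gives $U\le d\sqrt{\bar\varepsilon}+\varepsilon$. In case (b) this is eventually less than $L'$, so $V=0$.

*The mixture.* Obtain $K$ from $\Sigma$ by raising its eigenvalues to at least $e^{-2\eta}$. Apply Lemma 3 to $e^{2\eta}K$ and rescale. This gives $q\ge(1-\xi)\phi_K$.

Here $\Lambda=O(\log d)$ and $\delta^{-3}\Lambda^2=O(\delta L)$. So $q$ has at most $e^L$ components if $C_2$ is large enough. The variances of the components tend to one. Their centers have norm $O(\sqrt{d/\delta})=o(d)$. For large $d$, they are therefore all atoms of $\mathcal A_{v,w}$.

*The term $G_{\mathcal A}$.* We have
$$\log(p/\phi_K)(z)=V-\tfrac12z^\top(\Sigma^{-1}-K^{-1})z .$$
The matrix $\Sigma^{-1}-K^{-1}$ is positive semidefinite, and
$$\tfrac12\operatorname{tr}(\Sigma^{-1}-K^{-1})=\tfrac12e^{2\eta}\sum_i\big(e^{2(\ell_i+\eta)_-}-1\big)\ge e^{2\eta}V .$$
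Every atom satisfies $\mathbb E_szz^\top\succeq vI$. Hence
$$G_{\mathcal A}(q)\le(1-ve^{2\eta})V+2\xi.\tag{9}$$

*The KL term.* Write $q=(1-\xi)\phi_K+\xi r$, where $r\le q/\xi$ is a density. By convexity,
$$D^{KL}(q\|p)\le D^{KL}(\phi_K\|p)+\xi D^{KL}(r\|p).$$
The first term is $\sum_i\psi(-(\ell_i+\eta)_-)=O(\sqrt\varepsilon)\,V$.

For the second, $q\le1$ gives $\log(r/p)(z)\le C(d+|z|^2)$. Moreover,
$$\xi\,\mathbb E_r|z|^2\le\xi\sqrt{\mathbb E_r|z|^4}\le\sqrt{\xi\,\mathbb E_q|z|^4}=O(d^{-3}).$$

Together with (9), we obtain
$$g_{\mathcal A}(q)\le(1-v+o(1))V+O(d^{-3}).$$
Since $d^{-3}=o(\varepsilon)$, (8) proves (a), and $V=0$ proves (b). $\square$

### A.5 Proof of Lemma 5

Let $q'=\sum_{j\le k}\alpha_js_j$, and let $H$ denote differential entropy. We have the two standard bounds
$$H(q')\le-\mathbb E_{q'}\log q,\qquad H(q')\le\sum_j\alpha_jH(s_j)+\log k .$$
Averaging them with weights $1-\lambda$ and $\lambda$, and adding $\mathbb E_{q'}\log p$, gives
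$$-D^{KL}(q'\|p)\le\sum_j\alpha_j\Big\{\mathbb E_{s_j}\log\frac pq-\lambda D^{KL}(s_j\|q)\Big\}+\lambda\log k .$$
This proves the first claim.

Now let $q=\phi$, and let $s$ be a product density with mean $\mu$. Since $J$ has zero diagonal,
$$D^{KL}(\phi\|p)+\mathbb E_s\log(p/\phi)=\tfrac12\mu^\top J\mu .$$
Also $D^{KL}(s\|\phi)\ge\frac12|\mu|^2$. By (4), each positive eigenvalue of $J$ satisfies $j_i^2/4\le\varepsilon$, so $J\preceq\lambda I$. Thus
$$\tfrac12\mu^\top J\mu-\lambda D^{KL}(s\|\phi)\le0,$$
with equality at $s=\phi$. $\square$

### A.6 Proofs of the corollaries

**Corollary 6.** The supremum of $p$ is unchanged if we restrict it to the range of $P$. Fix $z_0$ in that range. For $x\in\ker P$,
$$p(z_0+x)/\phi(x)=p(z_0)/\phi(0).$$
Apply Lemma 2 to $q(z_0+\cdot)$ with $R=\frac d{d-m}(I-P)$ and $\zeta=\frac m{d-m}$. Since $X\in\ker P$ almost surely,
$$\big(p(z_0)/\phi(0)\big)^\theta\le e^{\theta G(q)}N^{1-\theta}.$$
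Take logarithms and then the supremum over $z_0$. $\square$

**Corollary 7.** Let $X$ be the design, with columns $x_i$. The posterior precision is $I+X^\top X$. After standardization,
$$J_{ik}=-\frac{x_i^\top x_k}{\sqrt{(1+|x_i|^2)(1+|x_k|^2)}}\qquad(i\ne k).$$

With probability at least $1-2e^{-d/2}$, all singular values of $X$ lie within $2\sqrt d$ of $\sqrt n$ [4]. Then $\|X^\top X-nI\|\le C\sqrt{nd}$. It follows that $|x_i|^2=(1+o(1))n$ uniformly in $i$, and that $\|J\|\le\beta:=C\sqrt{d/n}\to0$.

The sum $\sum_{i\ne k}(x_i^\top x_k)^2$ has mean $nd(d-1)$. Its variance is $O(n^2d^3)$, because terms with disjoint index pairs are independent and each term has second moment $O(n^2)$. By Chebyshev's inequality, $\|J\|_F^2=(1+o(1))d^2/n$ with probability tending to one. Claim 1 follows from (5).

For claim 2, apply Lemma 8 with $Y=J/\beta$ and $\zeta=1$. The term $\frac12\operatorname{tr}(JY)=\|J\|_F^2/(2\beta)$ has order $\sqrt{d^3/n}$. The term $D^{KL}(\phi\|p)$ is smaller by a factor $O(\beta)$.

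For claim 3, take $q=\mathcal N(0,(1-\beta)^{-1}I)$, which is an atom for large $d$. Its covariance dominates that of $p$, so
$$G(q)\le\frac d2\log\frac{1+\beta}{1-\beta}=O(d\beta).$$
Finally, $D^{KL}(q\|p)=O(d\beta^2)$, so $g_{\mathcal A}(q)=O(d\beta)=O(\sqrt{d^3/n})$. $\square$
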